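\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Observability of eigenfunctions from a prescribed open set]{Potentials on $\IS^d$ whose eigenfunctions\\ are observable from a prescribed open set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maci\`a and Rivi\`ere proved that the eigenfunctions of $-\frac12\Delta+V$ on the round sphere are uniformly observable from an open set $\omega$ as soon as every orbit of a certain averaged Hamiltonian contains a geodesic meeting $\omega$. This Hamiltonian is the Radon transform of $V$, or a second order average if $V$ is odd. We show that their criterion puts no restriction on $\omega$. For every $d\geq 2$ and every nonempty open set $\omega\subset\IS^d$, we construct an even polynomial potential and an odd one, both depending on $\omega$, which satisfy it. As a by-product, we obtain real analytic metrics, arbitrarily close to the round one, all of whose geodesics pass through $\omega$.
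\end{abstract}

\maketitle

\section{Introduction}

Consider a real potential $V\in\cC^\infty(\IS^d)$ on the round unit sphere of $\IR^{d+1}$, with $d\geq 2$. This note is concerned with the mass that the solutions of
\begin{equation}\label{e:eigen}
-\frac12\Delta u+Vu=\lambda u,\qquad \|u\|_{L^2(\IS^d)}=1,
\end{equation}
leave on an open set $\omega$. We say that \emph{the eigenfunctions are observable from $\omega$} if there is a constant $C_{\omega,V}>0$, independent of $\lambda$, such that all these solutions satisfy
\begin{equation}\label{e:obs}
\int_\omega|u|^2\,d\operatorname{vol}\geq C_{\omega,V}.
\end{equation}

\subsection{Geometric control}
Let $G(\IS^d)$ be the manifold of oriented great circles, and let
$$K_\omega:=\{\gamma\in G(\IS^d):\gamma\cap\omega=\emptyset\}.$$
If $K_\omega$ is empty, Lebeau's theorem \cite{Le92} gives observability for the time dependent Schr\"odinger equation, and \eqref{e:obs} follows. If some great circle avoids $\overline\omega$, the time dependent equation is not observable in any finite time, whatever the smooth potential, and \eqref{e:obs} fails for $V=0$; see \cite[Prop.~2.2]{MaRi16} and \cite[Th.~2]{Ma21}. In this respect the sphere is very different from flat tori \cite{AM14} and from negatively curved surfaces \cite{DJN22}, where Laplace eigenfunctions are observable from every nonempty open set.

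\subsection{The averaged flows}
Maci\`a and Rivi\`ere \cite{MaRi19} discovered that a potential can restore \eqref{e:obs}. Building on the averaging method of Weinstein, Guillemin and Uribe \cite{We77,Gu78,Ur85}, they use the two functions
$$\cI(V)(\gamma):=\frac1{2\pi}\int_0^{2\pi}V(\gamma(t))\,dt,\qquad
\cI^{(2)}(V):=\cI(V^2)-\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^t\{V\circ\varphi^t,V\circ\varphi^s\}\,ds\,dt.$$
Here $\varphi^t$ is the homogeneous geodesic flow, generated by $\|\xi\|$ on $T^*\IS^d\setminus\{0\}$. Both functions descend to $G(\IS^d)$. This is a symplectic manifold \cite{Be78}, so they generate Hamiltonian flows on it. Let $K_{\omega,V}$, respectively $K^{(2)}_{\omega,V}$, be the union of the complete orbits of $\cI(V)$, respectively of $\cI^{(2)}(V)$, that are contained in $K_\omega$.

\begin{theo}[{Maci\`a--Rivi\`ere \cite[Th.~2.1]{MaRi19}}]\label{t:MR}
Let $\omega\subset\IS^d$ be open and let $V$ be smooth and real. Estimate \eqref{e:obs} holds in each of the following cases:

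\noindent (i) $\cI(V)$ is not constant and $K_{\omega,V}=\emptyset$;

\noindent (ii) $\cI(V)$ is constant and $K^{(2)}_{\omega,V}=\emptyset$.
\end{theo}

\subsection{Which open sets can be reached?}
It is natural to ask for which sets $\omega$ these conditions can be met. On $\IS^2$, condition (i) is realized in \cite[Rem.~2.2]{MaRi19} for caps slightly smaller than a hemisphere. Maci\`a later found potentials on $\IS^2$ for which \eqref{e:obs} holds on every neighborhood of two suitable points \cite[Th.~3]{Ma21}.

Dimension two is special, because every smooth even function on $G(\IS^2)\simeq\IS^2$ is a Radon transform \cite{Gu76}. One may therefore draw the phase portrait first and find $V$ afterwards. When $d\geq3$, the Hamiltonian $\cI(V)$ is a function of $2d-2$ variables determined by a function of $d$ variables, and it is constrained by ultrahyperbolic equations which go back to John \cite{Jo38}. It also has $d-1\geq2$ degrees of freedom, so that its orbits cannot be read off its level sets. In case (ii), the Hamiltonian is moreover quadratic and nonlocal in $V$. We are not aware of any earlier smooth potential for which \eqref{e:obs} holds on a small ball when $d\geq3$, nor of any example of condition (ii) on a small ball when $d=2$.

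We shall see that each of the two conditions can be met for every nonempty open set, in every dimension.

\section{Statement of the main results}

\subsection{Observability of eigenfunctions}
By a polynomial on $\IS^d$, we mean the restriction of a real polynomial on $\IR^{d+1}$. Parity refers to the map $x\mapsto-x$.

\begin{theo}\label{t:even}
Let $d\geq2$ and let $\omega\subset\IS^d$ be a nonempty open set. There is an even polynomial $V$ such that $\cI(V)$ is not constant and $K_{\omega,V}=\emptyset$. The same properties hold for every smooth real potential close enough to $V$ in the $\cC^1$ topology. For all these potentials, the eigenfunctions are observable from $\omega$.
\end{theo}

Odd potentials have a vanishing Radon transform. Their second order effect is nevertheless sufficient.

\begin{theo}\label{t:odd}
Let $d\geq2$ and let $\omega\subset\IS^d$ be a nonempty open set. There is an odd polynomial $V$ such that $K^{(2)}_{\omega,V}=\emptyset$. The same property holds for every smooth real odd potential close enough to $V$ in the $\cC^2$ topology. For all these potentials, the eigenfunctions are observable from $\omega$.
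\end{theo}

Conditions (i) and (ii) are unchanged when $V$ is multiplied by a nonzero constant, so these potentials can be taken arbitrarily small in $\cC^\infty(\IS^d)$. The gap between stationary and time dependent observability found in \cite{MaRi19} is thus as wide as it can be. The evolution can be observed from $\omega$, for some smooth $V$, only if $\overline\omega$ meets all great circles. The eigenfunctions can be observed from $\omega$, for some smooth $V$, if and only if $\omega\neq\emptyset$.

\begin{rema}
The order of the quantifiers cannot be reversed in conditions (i) and (ii). The averaged Hamiltonian always has a critical point $\gamma$, and the corresponding condition fails for $\omega=\IS^d\setminus\gamma$. Our proofs do not provide explicit bounds on the degree of $V$ or on $C_{\omega,V}$.
\end{rema}

\subsection{Geometric control for nearly round metrics}
Theorem~\ref{t:even} also has a purely Riemannian consequence.

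\begin{coro}\label{c:metric}
Let $\omega$ and $V$ be as in Theorem~\ref{t:even}. Let $(\mathbf g_\eps)$ be a smooth family of metrics on $\IS^d$ such that $\mathbf g_0$ is the round metric and $\partial_\eps\mathbf g_\eps|_{\eps=0}=2V\mathbf g_0$. Then, for every small enough $\eps\neq0$, all the geodesics of $\mathbf g_\eps$ meet $\omega$.
\end{coro}

This applies to $e^{2\eps V}\mathbf g_0$. It also applies to the metric induced on the real analytic, strictly convex hypersurface $\{(1+\eps V(x))x:x\in\IS^d\}$. By \cite{Le92}, the time dependent Schr\"odinger equation of these metrics is observable from $\omega$. The point is that they converge smoothly to $\mathbf g_0$ while $\omega$ stays fixed.

\subsection{Outline of the construction}
We argue by induction on the dimension. We foliate a hemisphere by nested round spheres which are \emph{not concentric}: they all pass through $\omega$, and they shrink to a point of $\omega$. A great circle avoiding $\omega$ is tangent to exactly one of them. The radius of that sphere defines a Hamiltonian with a periodic flow, whose reduced spaces are copies of $G(\IS^{d-1})$. The main observation is that a monotone function of this Hamiltonian is exactly a Radon transform (Lemma~\ref{l:abel}). We then add a small potential whose average on each reduced space is close to the Hamiltonian given by the induction hypothesis.

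We have no such exact formula for $\cI^{(2)}$. For odd potentials, we use instead a function which grows very steeply across the spheres, so that $\cI^{(2)}(V)(\gamma)$ is governed by the point of tangency of $\gamma$.

Several ingredients are classical. The description of the characteristics of the set of geodesics tangent to a hypersurface belongs to the theory of glancing rays \cite{Me76}. Averaging along a periodic flow is used as in \cite{Mo70}. Lemma~\ref{l:escape} is a standard fact \cite{DH72,Su76}. The functions $v_t$ of paragraph~\ref{ss:even} are spherical versions of the density $(1-|x|^2)^{-1/2}$, which has the same integral on all chords of the unit ball.

\section{Great circles tangent to a family of spheres}\label{s:geometry}

We identify vectors and covectors. The symplectic form $\Omega$ of $G=G(\IS^d)$ is the one whose pullback to $S^*\IS^d$ is $d\theta$, where $\theta=\la\xi,dx\ra$. Hamiltonian vector fields are defined by $\iota_{X_f}\Omega=-df$, and $\{f,g\}=X_fg$. All orbits are complete orbits.

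\subsection{Escape functions}

\begin{lemm}\label{l:escape}
Let $f\in\cC^\infty(G)$ and let $K\subset G$ be compact. Then $K$ contains no orbit of $X_f$ if and only if there is $g\in\cC^\infty(G)$ with $\{f,g\}>0$ on $K$. In particular, this property of $f$ is open in the $\cC^1$ topology.
\end{lemm}

\begin{proof}
Such a function $g$ would be unbounded along an orbit contained in $K$, so the condition is sufficient. Conversely, suppose that $K$ contains no orbit. By compactness, there is $T>0$ such that $K$ contains no orbit segment of duration $T$. Let $\rho\geq0$ be a smooth function with zero set $K$, let $\varphi_f^t$ be the flow of $X_f$, and set $g=\int_0^T(T-t)\rho\circ\varphi_f^t\,dt$. Then $\{f,g\}=\int_0^T\rho\circ\varphi_f^t\,dt-T\rho$ is positive on $K$.
\end{proof}

The statement that we prove by induction is the following.

\medskip
\noindent $(E_d)$ \emph{For every nonempty open set $\omega\subset\IS^d$, there is a smooth even function $V$ such that $K_\omega$ contains no orbit of $\cI(V)$.}
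\medskip

It is trivial for $d=1$, since $K_\omega$ is then empty. From now on, we let $d\geq2$ and we assume $(E_{d-1})$.

It is enough to treat the case where $\omega$ is the open ball of center $p$ and radius $2\eta$, with $\eta>0$ as small as we wish. We write $K=K_\omega$, which is compact and nonempty. Choose a unit vector $n\perp p$, set $x_n=\la x,n\ra$ and $x_p=\la x,p\ra$, and identify $\IS^{d-1}$ with the equator $\{x_n=0\}$. We write $G'=G(\IS^{d-1})$ and we denote its Poisson bracket by $\{\cdot,\cdot\}'$. Let $\omega'\subset\IS^{d-1}$ be the open ball of center $p$ and radius $\eta$, and let $K'=K_{\omega'}\subset G'$. By $(E_{d-1})$ and Lemma~\ref{l:escape}, we can fix an even function $W\in\cC^\infty(\IS^{d-1})$ and $g\in\cC^\infty(G')$ such that
\begin{equation}\label{e:induction}
\{\cI(W),g\}'>0\quad\text{on }K'.
\end{equation}
When $d=2$, the set $K'$ is empty and we take $W=g=0$.

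\subsection{The nested caps}
Set $\beta_0=\eta/2$ and choose a smooth function $\alpha$ on $[0,\pi/2]$ such that
$$\alpha=0\ \text{ on }[0,\beta_0],\qquad 0\leq\alpha'<1,\qquad \beta-\alpha(\beta)\leq\eta.$$
Let $R_\alpha$ be the rotation in the plane of $n$ and $p$ with $R_\alpha n=n\cos\alpha+p\sin\alpha$. Define
$$c_\beta:=R_{\alpha(\beta)}n,\qquad D_\beta:=\{x\in\IS^d:\la x,c_\beta\ra\geq\sin\beta\}.$$
The cap $D_\beta$ has radius $\pi/2-\beta$, and its center moves with speed $\alpha'<1$. These caps are therefore strictly nested. They shrink from the upper hemisphere $D_0$ to the point $q=c_{\pi/2}$. Every $x\in D_0$ lies on exactly one sphere $\partial D_\beta$, and we set $S(x)=\beta$. We extend $S$ to an even continuous function on $\IS^d$. On the band $\{S\leq\beta_0\}$, one has $S=\arcsin|x_n|$.

We parametrize $\partial D_\beta$ and its inward unit normal by
$$\Phi(\beta,y):=R_{\alpha(\beta)}(y\cos\beta+n\sin\beta),\qquad \nu:=R_{\alpha(\beta)}(-y\sin\beta+n\cos\beta),\qquad y\in\IS^{d-1}.$$
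Differentiating, we get
\begin{equation}\label{e:dPhi}
\partial_\beta\Phi=\nu+\alpha'R_\alpha(p\sin\beta-n\,y_p\cos\beta),\qquad \la\partial_\beta\Phi,\nu\ra=m:=1-\alpha'(\beta)y_p>0.
\end{equation}
Hence $\Phi$ is a diffeomorphism from $[0,\pi/2)\times\IS^{d-1}$ onto $D_0\setminus\{q\}$. At the point $x=\Phi(\beta,y)$, with $0<\beta<\pi/2$, one has
\begin{equation}\label{e:gradS}
\nabla S=\frac{\nu}{m},\qquad \frac{d}{dt}\Big|_{t=\beta}\big(\la x,c_t\ra-\sin t\big)=-m\cos\beta.
\end{equation}
We use $\Phi$ to view $m$ and $W(y)$ as functions on $D_0\setminus\{q\}$, and we extend them evenly. Since $W$ is even and $m=1$ near the equator, the extensions are smooth on $\IS^d\setminus\{\pm q\}$. So is $S^2$.

The distance from $\Phi(\beta,p)$ to $p$ is $\beta-\alpha(\beta)\leq\eta$. Consequently,
\begin{equation}\label{e:through}
q\in\omega,\qquad\text{and}\qquad\Phi(\beta,y)\in\omega\quad\text{for all }\beta\text{ and all }y\in\omega'.
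\end{equation}

\subsection{A periodic flow on the space of geodesics}
For $\gamma\in G$, set $\beta(\gamma):=\max_\gamma S$. The open set $M:=\{\beta<\pi/2\}$ consists of the great circles which miss $q$, and $\{\beta=0\}=G'$. By \eqref{e:through}, we can fix $\beta_1\in(\beta_0,\pi/2)$ such that $K\subset\{\beta<\beta_1\}$.

If $0<\beta<\pi/2$, then $\gamma$ meets $D_\beta$ but not its interior. It thus touches $\partial D_\beta$ at a single point, and it can be written in a unique way as
\begin{equation}\label{e:gamma}
\gamma(\tau)=\Phi(\beta,y)\cos\tau+R_{\alpha(\beta)}v\,\sin\tau,\qquad z=(y,v)\in Z:=S^*\IS^{d-1}.
\end{equation}
Conversely, \eqref{e:gamma} always defines such a circle. The $\pi$-periodic function $S(\gamma(\tau))$ reaches its maximum only on $\pi\mathbb Z$. Differentiate twice the identity $\la\gamma(\tau),c_{S(\gamma(\tau))}\ra=\sin S(\gamma(\tau))$ and use \eqref{e:gradS}. This gives
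\begin{equation}\label{e:hessian}
S(\gamma(\tau))=\beta-\frac{\tan\beta}{2m}\,\tau^2+\cO(\tau^3).
\end{equation}

Let $\theta'=\la v,dy\ra$ be the contact form of $Z$, and set $H:=\cos\beta$. By \eqref{e:dPhi}, the pullback of $\theta$ by $(\beta,z)\mapsto(\gamma(0),\dot\gamma(0))$ is $H\theta'+\alpha'v_p\sin\beta\,d\beta$. Therefore,
\begin{equation}\label{e:Omega}
\Omega=H\,d\theta'+dH\wedge(\theta'+\alpha'dv_p).
\end{equation}
Let $Y$ be the geodesic vector field on $Z$, given by $\dot y=v$ and $\dot v=-y$. It spans the kernel of $d\theta'$, and $(\theta'+\alpha'dv_p)(Y)=m>0$. Thus the form \eqref{e:Omega} is nondegenerate, and \eqref{e:gamma} is a diffeomorphism from $(0,\pi/2)\times Z$ onto $M\setminus G'$. Moreover,
$$X_H=m^{-1}Y.$$
The integral of $m$ over a great circle of $\IS^{d-1}$ is $2\pi$, so this vector field is $2\pi$-periodic.

Let $\Pi(\gamma)\in G'$ be the great circle with initial data $(y,v)$, and let $\Pi$ be the identity on $G'$. On $\{\beta\leq\beta_0\}$, the number $\sin\beta$ is the length of the projection of $n$ on the plane of $\gamma$, and $\Pi$ is induced by the orthogonal projection onto $n^\perp$. Hence $H$ and $\Pi$ are smooth on the whole of $M$. The function $H$ generates a circle action on $M$ which fixes $G'$. Its orbits are the fibers of $(\beta,\Pi)$. By \eqref{e:through},
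\begin{equation}\label{e:reduce}
\text{if an orbit of $X_H$ is contained in $K$, then its image by $\Pi$ belongs to $K'$.}
\end{equation}

The average of a function $h$ under this action is
\begin{equation}\label{e:average}
\overline h(\beta,\sigma)=\frac1{2\pi}\int_0^{2\pi}h\big(\beta,\sigma(s),\dot\sigma(s)\big)\,m\big(\beta,\sigma(s)\big)\,ds,\qquad\sigma\in G'.
\end{equation}
For $\beta\leq\beta_0$, it has a simple meaning. The circles of the orbit lie in the two-dimensional great sphere containing $n$ and $\sigma$, and we average over the rotations of that sphere about the axis $n$.

Finally, set $\tilde g:=g\circ\Pi$. This function is invariant, so $X_{\tilde g}$ is tangent to the level sets of $\beta$. By \eqref{e:Omega}, it projects under $\Pi$ to $H^{-1}X_g$. For $h$ of class $\cC^1$, we deduce that
\begin{equation}\label{e:bracket}
\overline{\{h,\tilde g\}}=\{\overline h,\tilde g\}=H^{-1}\{\overline h(\beta,\cdot),g\}'\circ\Pi.
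\end{equation}
This holds for $\beta>0$, and also on $G'$ by continuity.

\subsection{Averaging}

\begin{lemm}\label{l:average}
Let $L\subset[0,\beta_1]$ be a compact interval, possibly reduced to a point. Near $\{\beta\in L\}$, let $a$ be a smooth nonvanishing function of $H$, and let $h$ be a $\cC^1$ function such that
\begin{equation}\label{e:positive}
\{\overline h(\beta,\cdot),g\}'>0\quad\text{on }K',\quad\text{for every }\beta\in L.
\end{equation}
Then one cannot find $f_j\in\cC^\infty(G)$, numbers $\eps_j>0$ and orbits $\Gamma_j\subset K$ of $X_{f_j}$ such that, uniformly on $\Gamma_j$ as $j\to\infty$,
$$\operatorname{dist}(\beta,L)\to0,\qquad df_j-a\,dH\to0,\qquad \eps_j^{-1}\{f_j,\tilde g\}-\{h,\tilde g\}\to0.$$
\end{lemm}

\begin{proof}
Suppose that such sequences exist. Let $\mu_j$ be an $X_{f_j}$-invariant probability measure on the closure of $\Gamma_j$, and let $\mu$ be a weak limit of a subsequence. It is supported in $K\cap\{\beta\in L\}$. For smooth $\psi$, the identity $\int X_{f_j}(\psi/a)\,d\mu_j=0$ gives $\int X_H\psi\,d\mu=0$ in the limit. So $\mu$ is invariant under the circle action, and \eqref{e:reduce} shows that $\Pi(\operatorname{supp}\mu)\subset K'$. We also have $\int\{f_j,\tilde g\}\,d\mu_j=0$. Dividing by $\eps_j$ and using \eqref{e:bracket}, we find
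$$0=\int\{h,\tilde g\}\,d\mu=\int H^{-1}\{\overline h(\beta,\cdot),g\}'\circ\Pi\,d\mu>0,$$
which is absurd.
\end{proof}

Since $\{H,\tilde g\}=0$, the lemma has the following special case.

\begin{coro}\label{c:average}
Let $L$ and $h$ be as in Lemma~\ref{l:average}. Suppose that $f_\eps\in\cC^\infty(G)$ satisfies $f_\eps=f_0(H)+\eps h+o_{\cC^1}(\eps)$ near $\{\beta\in L\}$, where $f_0$ is smooth and $f_0'$ does not vanish. Then, for small $\eps>0$, the set $K\cap\{\beta\in L\}$ contains no orbit of $f_\eps$.
\end{coro}

\section{Construction of the potentials}

We keep the notation of Section~\ref{s:geometry}. We fix a smooth function $\chi$ which is equal to $1$ near $[0,\beta_1]$ and to $0$ near $\pi/2$.

\subsection{Even potentials}\label{ss:even}
We first realize the periodic flow by a potential.

\begin{lemm}\label{l:abel}
There is an even function $V_0\in\cC^\infty(\IS^d\setminus\{\pm q\})$ such that $\cI(V_0)=\sin^2\beta$ on $M$.
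\end{lemm}

\begin{proof}
For $0<t<\pi/2$, set
$$v_t(x):=\frac{|\la x,c_t\ra|}{\sqrt{\la x,c_t\ra^2-\sin^2t}}\quad\text{if }S(x)>t,\qquad v_t(x):=0\quad\text{otherwise.}$$
If $\beta(\gamma)\leq t$, then $\cI(v_t)(\gamma)=0$. If $\beta(\gamma)>t$, we can parametrize $\gamma$ so that $\la\gamma(\tau),c_t\ra=r\cos\tau$ with $r>\sin t$. Set $\ell=(r^2-\sin^2t)^{1/2}$. The substitution $u=r\sin\tau$ gives
$$\cI(v_t)(\gamma)=\frac1\pi\int_{-\ell}^{\ell}\frac{du}{\sqrt{\ell^2-u^2}}=1.$$
By Tonelli's theorem, the even function $V_0:=\int_0^{\pi/2}v_t\sin(2t)\,dt$ satisfies
$$\cI(V_0)=\int_0^\beta\sin(2t)\,dt=\sin^2\beta.$$

It remains to check smoothness. On $\{S<\beta_0\}$, a direct computation gives $V_0=2x_n^2$. Let now $x\neq q$ vary in the open upper hemisphere, and let $0\leq t\leq S(x)$. Then $\la x,c_t\ra+\sin t>0$. By \eqref{e:gradS}, we can thus write
$$\la x,c_t\ra^2-\sin^2t=(S(x)-t)\,b(x,t),$$
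where $b$ is smooth and positive. After the substitution $t=S(x)(1-u^2)$, the function $V_0$ becomes the integral over $u\in[0,1]$ of a smooth function of $(x,u)$.
\end{proof}

Next, we produce the slow motion on the reduced spaces.

\begin{lemm}\label{l:V1}
Set $V_1:=e^{kS^2}m^{-3/2}W$. If $k$ is large enough, then $h=\cI(V_1)$ satisfies \eqref{e:positive} with $L=[0,\beta_1]$.
\end{lemm}

\begin{proof}
The function $V_1$ is even and smooth away from $\pm q$. For $\beta\leq\beta_0$, averaging over the rotations about $n$ gives
$$\overline h(\beta,\sigma)=\cI(e^{kS^2})\,\cI(W)(\sigma).$$
The first factor is positive and depends only on $\beta$. So \eqref{e:positive} follows from \eqref{e:induction} in this range, for every $k$.

For $\beta_0\leq\beta\leq\beta_1$, we apply Laplace's method with parameters. By \eqref{e:hessian},
$$h(\beta,y,v)=\frac{e^{k\beta^2}}{\sqrt{\pi k\beta\tan\beta}}\left(\frac{W(y)}{m(\beta,y)}+\cO_{\cC^1(Z)}(k^{-1})\right),$$
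uniformly in $\beta$. The weight in \eqref{e:average} cancels the factor $1/m$. Hence $\overline h(\beta,\cdot)$ is a positive multiple of $\cI(W)+\cO_{\cC^1(G')}(k^{-1})$. We conclude by \eqref{e:induction} and the compactness of $K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:even}]
Fix $k$ as in Lemma~\ref{l:V1}, and let $V=\chi(S)(V_0+\eps V_1)$. This potential is smooth and even. Near $\{\beta\leq\beta_1\}$, one has $\cI(V)=1-H^2+\eps h$. By Corollary~\ref{c:average}, the set $K$ contains no orbit of $\cI(V)$ when $\eps>0$ is small. This proves $(E_d)$ and completes the induction.

The map $\cI$ is continuous from $\cC^1(\IS^d)$ to $\cC^1(G)$. By Lemma~\ref{l:escape}, the property $K_{\omega,V}=\emptyset$ is therefore open in the $\cC^1$ topology, and we may replace $V$ by a nearby even polynomial. Since $K\neq\emptyset$, this property forces $\cI(V)$ to be nonconstant. Observability follows from Theorem~\ref{t:MR}.
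\end{proof}

\subsection{The second order average}\label{ss:second}
We now know that $(E_{d-1})$ holds, so all of Section~\ref{s:geometry} is available for the proof of Theorem~\ref{t:odd}. Along a great circle $\gamma$, let $\nabla^\perp V$ be the component of $\nabla V\in\IR^{d+1}$ orthogonal to the plane of $\gamma$. Differentiating $V\circ\varphi^t=V(x\cos t+\frac{\xi}{\|\xi\|}\sin t)$ with respect to $\xi$, and using that $\varphi^s$ is symplectic, we find on $S^*\IS^d$
$$\{V\circ\varphi^t,V\circ\varphi^s\}=\sin(t-s)\,\big\la\nabla^\perp V(\gamma(t)),\nabla^\perp V(\gamma(s))\big\ra.$$
If $V$ is odd, then $\nabla^\perp V(\gamma(t))$ is $\pi$-periodic. In the integral defining $\cI^{(2)}(V)$, the square $0<s<\pi<t<2\pi$ then contributes zero by antisymmetry, and the two remaining triangles contribute equally. Thus $\cI^{(2)}(V)=-J(V,V)$, where $J$ is the symmetric bilinear form defined on odd functions by
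\begin{equation}\label{e:J}
J(A,B)(\gamma):=\frac1{2\pi}\iint_{[-\frac\pi2,\frac\pi2]^2}|\sin(t-s)|\,\big\la\nabla^\perp A(\gamma(s)),\nabla^\perp B(\gamma(t))\big\ra\,ds\,dt-\cI(AB)(\gamma).
\end{equation}

We introduce the smooth even function $w:=\chi(S)W/m$.

\begin{lemm}\label{l:zonal}
Let $A$ and $B$ be smooth odd functions which depend only on $x_n$ on the band $\{S\leq\beta_0\}$. Then, on $\{\beta\leq\beta_0\}$, the function $J(A,B)$ depends only on $\beta$, and
$$\overline{J(A,wB)}(\beta,\sigma)=J(A,B)(\beta)\,\cI(W)(\sigma).$$
\end{lemm}

\begin{proof}
The isometries fixing $n$ act transitively on each of these level sets of $\beta$, which gives the first claim. Let $\Sigma$ be the two-dimensional great sphere containing $n$ and $\sigma$. The field $\nabla A$ is tangent to $\Sigma$ in the band. So, for the circles of the orbit $(\beta,\sigma)$, the value of $J(A,wB)$ depends only on the restriction of $wB$ to $\Sigma$. The rotations of $\Sigma$ about $n$ preserve $A$ and $B$ in the band, and averaging over them replaces $w$ by the constant $\cI(W)(\sigma)$.
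\end{proof}

Our potential will be built from two odd functions. The first one is
$$U_0:=x_n+x_n^3.$$
Suppose that $x_n=r\cos\tau$ along $\gamma$. Then $\nabla^\perp U_0$ is the product of $1+3r^2\cos^2\tau$ and of a constant vector of length $\sqrt{1-r^2}$. Hence $J(U_0,U_0)=P(r^2)$ for a polynomial $P$, and
$$P(r^2)=(1-r^2)(1+3r^2)-\frac{r^2}2+\cO(r^4)=1+\frac32r^2+\cO(r^4).$$
We assume that $\eta$ was chosen so small that $P>0$ and $P'>0$ on $[0,\sin^2\beta_0]$. Recall that $r=\sin\beta$ on $\{\beta\leq\beta_0\}$.

The second function depends on a large parameter $k$. Let $\chi_1\in\cC_c^\infty((0,\pi/2))$ be equal to $1$ near $[\beta_0/8,\beta_1]$. We let $U_k$ be the odd function such that
$$U_k=\chi_1(S)\,m^{1/4}e^{k(S-\beta_0/2)}\quad\text{on }D_0.$$
We also set
$$N:=[\beta_0/4,\beta_1]\times Z\subset M,\qquad E:=e^{k(\beta-\beta_0/2)},\qquad b(\beta):=\frac2{\sqrt\pi}(\tan\beta)^{-3/2}.$$

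\begin{lemm}\label{l:laplace}
Let $w_1,w_2\in\{1,w\}$. There is a smooth function $a_{w_1,w_2}$ on $N$ such that, as $k\to\infty$,
\begin{align*}
J(w_1U_0,w_2U_k)&=k^{1/2}E\,\big(a_{w_1,w_2}+\cO(k^{-1/2})\big),\\
J(w_1U_k,w_2U_k)&=k^{1/2}E^2\,\big(b(\beta)\,(w_1w_2)\circ\Phi+\cO(k^{-1/2})\big).
\end{align*}
The remainder estimates hold in $\cC^\infty(N)$. Moreover, $a_{1,1}>0$ for $\beta\leq\beta_0$.
\end{lemm}

\begin{proof}
We use the parametrization \eqref{e:gamma}. Outside a fixed neighborhood of $\tau=0$ in $[-\pi/2,\pi/2]$, one has $S(\gamma(\tau))\leq\beta-c$ with $c>0$. There, $E^{-1}U_k$ and $E^{-1}\nabla U_k$ are exponentially small along $\gamma$, together with their derivatives in $(\beta,z)$. We may therefore cut off each factor containing $U_k$ to a small neighborhood of $\tau=0$.

By \eqref{e:hessian} and the Morse lemma, there is a coordinate $u$ on this neighborhood, depending smoothly on $(\beta,z)$, such that
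$$S(\gamma(\tau))=\beta-u^2,\qquad \frac{d\tau}{du}(0)=\kappa:=\Big(\frac{2m}{\tan\beta}\Big)^{1/2}.$$
In this coordinate,
$$\nabla^\perp(w_iU_k)=kEe^{-ku^2}\Big(w_im^{1/4}\nabla^\perp S+k^{-1}\nabla^\perp(w_im^{1/4})\Big),$$
and $\nabla^\perp S=\nu/m$ at $u=0$. The last term of \eqref{e:J} contributes $E\,\cO(k^{-1/2})$ to the first formula and $E^2\cO(k^{-1/2})$ to the second one, so it is part of the remainders.

For the second formula, let $u$ and $u'$ be the coordinates of $s$ and $t$. Then $|\sin(t-s)|$ is the product of $|u-u'|$ and of a smooth function equal to $\kappa$ at the origin. We rescale $(u,u')$ by $k^{-1/2}$ and we apply Taylor's formula to the smooth amplitude. Since $\iint_{\IR^2}|u-u'|e^{-u^2-u'^2}du\,du'=\sqrt{2\pi}$, the leading term is
$$\frac{\sqrt{2\pi}}{2\pi}\,k^{1/2}E^2\,w_1w_2\,m^{-3/2}\kappa^3=k^{1/2}E^2\,b(\beta)\,w_1w_2,$$
where all functions are evaluated at $\gamma(0)=\Phi(\beta,y)$. Once $E^2$ is factored out, the parameters $(\beta,z)$ appear only in the amplitude. The remainder estimate can thus be differentiated.

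For the first formula, the integration in $s$ produces the vector
$$\Theta(t)=\int_0^\pi\nabla^\perp(w_1U_0)(\gamma(t+s))\sin s\,ds,$$
which is smooth in $(t,\beta,z)$. The same rescaling in the remaining variable gives the expansion, with
$$a_{w_1,w_2}=\frac{\kappa\,w_2\,m^{-3/4}}{2\sqrt\pi}\,\la\Theta(0),\nu\ra.$$
Finally, if $\beta\leq\beta_0$, then $\la\nabla^\perp U_0,\nu\ra=(1+3x_n^2)\cos\beta>0$ along $\gamma$.
\end{proof}

\subsection{Odd potentials}
We define
\begin{equation}\label{e:Vodd}
U:=U_0+U_k,\qquad \widehat U:=U_0+kU_k,\qquad \eps:=k^{-5/4},\qquad V:=U+\eps w\widehat U,
\end{equation}
and we set $f_k:=J(V,V)=-\cI^{(2)}(V)$. On $N$, this Hamiltonian is a small perturbation of a steep function of $\beta$. To make this precise, we write $r_k=\cO_*(\rho)$ if, for all $i$ and $j$,
$$|\partial_\beta^i\nabla_z^jr_k|\leq C_{i,j}\,k^i\rho\quad\text{on }N,\text{ for large }k.$$

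\begin{lemm}\label{l:normal}
For large $k$, one can write on $N$
$$f_k=F_k(\beta)+\eps F_k'(\beta)\,h_k(\beta,z),$$
where $F_k'>0$, $|F_k''|\leq CkF_k'$ and $h_k=\cO_*(1)$. Moreover, uniformly in $\beta$,
\begin{equation}\label{e:hbar}
\overline{h_k}(\beta,\cdot)=\ell_k(\beta)\,\cI(W)+\cO_{\cC^1(G')}(k^{-1/4}),\qquad\text{with}\quad C^{-1}\leq\ell_k(\beta)\leq C.
\end{equation}
\end{lemm}

\begin{proof}
Fix $z_0\in Z$, and set
$$F_k(\beta):=J(U,U)(\beta,z_0),\qquad\Lambda:=1+k^{3/2}(E+E^2).$$
By bilinearity and Lemma~\ref{l:laplace},
\begin{equation}\label{e:sizes}
F_k'=\cO_*(\Lambda),\qquad J(U,w\widehat U)=\cO_*(\Lambda),\qquad J(w\widehat U,w\widehat U)=\cO_*(k\Lambda).
\end{equation}

Suppose first that $\beta_0/4\leq\beta\leq\beta_0$. Then $J(U,U)=F_k$ by Lemma~\ref{l:zonal}, and
\begin{align*}
F_k'&=P'(\sin^2\beta)\sin2\beta+2k^{3/2}E\,(a_{1,1}+o(1))+2k^{3/2}E^2(b+o(1)),\\
J(U,\widehat U)&=P(\sin^2\beta)+k^{3/2}E\,(a_{1,1}+o(1))+k^{3/2}E^2(b+o(1)).
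\end{align*}
All the leading coefficients are positive. Both quantities are therefore comparable to $\Lambda$.

Suppose next that $\beta_0\leq\beta\leq\beta_1$. Then $E\geq e^{k\beta_0/2}$, and the terms containing $U_0$ can be absorbed in the remainders. With estimates in $\cC^\infty$, we obtain
\begin{align*}
F_k'&=2k^{3/2}E^2\big(b+\cO(k^{-1/2})\big),\\
J(U,w\widehat U)&=k^{3/2}E^2\big(bW/m+\cO(k^{-1/2})\big),\\
J(U,U)-F_k&=E^2\,\cO(1).
\end{align*}
The last line uses that $b$ does not depend on $z$. This is the purpose of the factor $m^{1/4}$ in $U_k$.

On the whole of $N$, we thus have $F_k'\geq\Lambda/C$ and $J(U,U)-F_k=\cO_*(k^{-3/2}\Lambda)$. With \eqref{e:sizes}, this gives the bound on $F_k''$, as well as $1/F_k'=\cO_*(1/\Lambda)$. Since $k^{-3/2}\eps^{-1}=k\eps=k^{-1/4}$, we get
$$h_k:=\frac{f_k-F_k}{\eps F_k'}=\frac{2J(U,w\widehat U)}{F_k'}+\cO_*(k^{-1/4})=\cO_*(1).$$
For $\beta\leq\beta_0$, Lemma~\ref{l:zonal} gives \eqref{e:hbar} with $\ell_k=2J(U,\widehat U)/F_k'$. For $\beta>\beta_0$, we have $h_k=W/m+\cO_{\cC^1(Z)}(k^{-1/4})$, and \eqref{e:average} gives \eqref{e:hbar} with $\ell_k=1$.
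\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:odd}]
We claim that $K$ contains no orbit of $f_k$ when $k$ is large. Suppose that there are orbits $\Gamma_k\subset K$ for a sequence $k\to\infty$.

We first show that $\beta$ is almost constant on the level sets of $f_k$ in $N$. Lemma~\ref{l:normal} gives
\begin{equation}\label{e:df}
\partial_\beta f_k=F_k'\,\big(1+\cO(k\eps)\big),\qquad d_zf_k=\eps F_k'\,d_zh_k,\qquad |(\log F_k')'|\leq Ck.
\end{equation}
Let $(\beta,z)$ and $(\beta',z')$ be two points of $N$ at which $f_k$ takes the same value, with $\beta\leq\beta'$. For some $c>0$, we have
$$cF_k'(\beta)\min\{\beta'-\beta,k^{-1}\}\leq f_k(\beta',z')-f_k(\beta,z')=f_k(\beta,z)-f_k(\beta,z')\leq C\eps F_k'(\beta).$$
As $k\eps\to0$, this forces $\beta'-\beta=\cO(\eps)$. Now $\Gamma_k$ is connected and lies in a level set of $f_k$. After extracting a subsequence, we are therefore in one of the following two cases.

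\emph{First case: $\Gamma_k\subset\{\beta\leq\beta_0/3\}$ for all $k$.} On the band $\{S\leq2\beta_0/5\}$, the function $U_k$ is exponentially small, together with its derivatives. Hence, near $\{\beta\leq\beta_0/3\}$,
$$f_k=P(1-H^2)+\eps h+o_{\cC^1}(\eps),\qquad h=2J(U_0,wU_0).$$
By Lemma~\ref{l:zonal}, one has $\overline h=2P(\sin^2\beta)\,\cI(W)$. So $h$ satisfies \eqref{e:positive} with $L=[0,\beta_0/3]$. This contradicts Corollary~\ref{c:average}.

\emph{Second case: $\Gamma_k\subset N$, and $\beta=\beta^{(k)}+\cO(\eps)$ on $\Gamma_k$, for some $\beta^{(k)}\in[\beta_0/3,\beta_1]$.} The functions $h_k(\beta^{(k)},\cdot)$ are bounded in $\cC^2(Z)$. We may assume that they converge in $\cC^1(Z)$ to a function $h$, that $\beta^{(k)}\to\beta^{(\infty)}$, and that $\ell_k(\beta^{(k)})\to\ell>0$. We view $h$ as a function of $(\beta,z)$ which does not depend on $\beta$. By \eqref{e:hbar}, one has $\overline h(\beta^{(\infty)},\cdot)=\ell\,\cI(W)$. Thus \eqref{e:positive} holds with $L=\{\beta^{(\infty)}\}$.

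Since $k\eps\to0$, we have, uniformly on $\Gamma_k$,
$$\frac{F_k'(\beta)}{F_k'(\beta^{(k)})}\to1,\qquad d_zh_k-d_zh\to0.$$
The curve $\Gamma_k$ is also an orbit of $\tilde f_k:=f_k/F_k'(\beta^{(k)})$. Recall that $X_{\tilde g}$ is tangent to the level sets of $\beta$. We then deduce from \eqref{e:df} that, uniformly on $\Gamma_k$,
$$d\tilde f_k-d\beta\to0,\qquad\eps^{-1}\{\tilde f_k,\tilde g\}-\{h,\tilde g\}\to0.$$
This contradicts Lemma~\ref{l:average}, applied with $a=-1/\sin\beta$.

The claim is proved. Thus the smooth odd potential \eqref{e:Vodd} satisfies $K^{(2)}_{\omega,V}=\emptyset$ for large $k$. By \eqref{e:J}, the map $\cI^{(2)}$ is continuous on odd functions from $\cC^2(\IS^d)$ to $\cC^1(G)$. Lemma~\ref{l:escape} then gives the stability statement, and it allows us to replace $V$ by a nearby odd polynomial. Since $\cI(V)=0$, observability follows from case (ii) of Theorem~\ref{t:MR}.
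\end{proof}

\subsection{Nearly round metrics}

\begin{proof}[Proof of Corollary~\ref{c:metric}]
By Theorem~\ref{t:even} and Lemma~\ref{l:escape}, there is $\psi\in\cC^\infty(G)$ such that $\{\cI(V),\psi\}>0$ on $K_\omega$. We view $\psi$ as a $0$-homogeneous function on $T^*\IS^d\setminus\{0\}$, which Poisson commutes with $\|\xi\|$. Near $S^*\IS^d$, the dual norm of $\mathbf g_\eps$ is
$$\|\xi\|_\eps=(1-\eps V)\|\xi\|+\cO_{\cC^1}(\eps^2).$$
Suppose that $\mathbf g_\eps$ has a geodesic avoiding $\omega$, for a sequence of nonzero $\eps$ tending to $0$. Its geodesic flow then has an invariant probability measure $\mu_\eps$ on $\{\|\xi\|_\eps=1,\ x\notin\omega\}$. Let $\mu$ be a weak limit of a subsequence. It is invariant under $\varphi^t$ and supported over the complement of $\omega$, so it is carried by the great circles of $K_\omega$. Dividing the identity $\int\{\|\xi\|_\eps,\psi\}\,d\mu_\eps=0$ by $-\eps$ and passing to the limit, we find
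$$0=\int\{V,\psi\}\,d\mu=\int\{\cI(V),\psi\}\,d\mu>0.$$
This contradiction ends the proof.
\end{proof}

\end{document}
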